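# A Conservation Law for Predetermined Momentum on the LASSO Problem, and the Optimality of Switching from FISTA to ISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the LASSO problem FISTA has a better worst-case bound than ISTA, but a worse local linear rate. We show that the two effects are tied by a conservation law. Consider the shrinkage iteration with step $1/L$ and any predetermined momentum parameters in $[0,1]$. Let $C$ be the asymptotic constant in its worst-case bound $CL\|x^{[0]}-x^*\|^2/N^2$. Let $\Theta$ be an explicit weighted integral of its local convergence exponent, equal to $1$ for ISTA. We prove that $\Theta+(2C)^{-1/2}\le 1$. Equality holds when FISTA is run for any fixed fraction of the iterations and ISTA for the rest. With $8C$ in place of $2C$, the inequality holds for all fixed-step first-order methods with bounded worst-case error. We also find the exact asymptotic cost of choosing the momentum in advance when the conditioning is unknown.

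## 1. Introduction

Sparse regression and compressed sensing both lead to the LASSO problem
$$\min_{x\in\mathbb R^n}\ F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1.1}$$
with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$. Large instances are commonly solved by the iterative shrinkage thresholding algorithm (ISTA) or by its accelerated form FISTA [3]. Both use a step $1/L$ with $L\ge\|A\|^2$, and they differ only in a momentum term. After $N$ iterations the objective error of FISTA is at most $2L\|x^{[0]}-x^*\|^2/(N+1)^2$, while that of ISTA is $O(1/N)$.

Tao, Boley and Zhang [18] divided a run of either method into *regimes*, during which the sign pattern is fixed. They showed that FISTA crosses the constant step regimes (their type [B]) much faster than ISTA. In the final regime of linear convergence (type [A]) the order is reversed; see also [11, 13]. They therefore proposed the hybrid F/ISTA, which begins with FISTA and ends with ISTA. Two questions remain. Is the slowdown a defect of FISTA's parameters, or is it the cost of acceleration itself? And can some other choice of momentum do better than switching?

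In this work we answer both questions for methods whose coefficients are fixed in advance. Let $S$ be the support of the solution and let $q\in(0,1)$ be an eigenvalue of $A_S^TA_S/L$. In the final regime, the corresponding error component decays like $e^{-N\varphi(q)}$. We call $\varphi$ the *local exponent*. It equals $\varphi_I(q)=-\log(1-q)$ for ISTA and $\varphi_I/2$ for FISTA. Put
$$\Theta=\int_0^1\varphi\,d\nu,\qquad d\nu(q)=\frac{dq}{2\pi q^{3/2}\sqrt{1-q}}. \tag{1.2}$$
Then $\Theta=1$ for ISTA. Let $C\le\infty$ be the asymptotic constant in the worst-case bound $CL\|x^{[0]}-x^*\|^2/N^2$ over LASSO problems. Our results are as follows.

1. Every method with step $1/L$ and predetermined momentum parameters in $[0,1]$ satisfies
$$\Theta+\frac1{\sqrt{2C}}\le1. \tag{1.3}$$
F/ISTA attains equality for every choice of the fraction of iterations given to FISTA. These hybrids therefore trace the whole optimal trade-off between $\Theta$ and $C$ in this class. Moreover, any method in the class with FISTA's constant $C=2$ has FISTA's local exponent at almost every $q$.

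2. Every fixed-step method with bounded worst-case error satisfies $\Theta+1/\sqrt{8C}\le1$, whatever its step sizes and memory. So none has both an $O(1/N^2)$ guarantee and the local exponent of ISTA at every $q$.

3. Momentum tuned to a known $q$ gives the exponent $-\log(1-\sqrt q)$. Suppose we know only that $q\ge\varepsilon$, and require $C\le C_0$ for some $C_0\in(2,\infty]$. Then the best method in the class of item 1 loses, at its worst $q$, the factor
$$\frac{(1+o(1))\log(1/\varepsilon)}{\pi\,(1-\sqrt{2/C_0})}\qquad(\varepsilon\to0).$$

The proof of (1.3) has two parts. We first show that a large $\Theta$ limits the distance a method can travel in constant step regimes, even when these begin in the middle of the run. We then build a LASSO problem which forces the method through a long chain of such journeys.

Exact worst-case theory has mostly treated one criterion at a time. This includes the optimal bounds for quadratic [15], smooth [7] and composite [10, 20] problems, and the tightness of the constant $2$ for FISTA itself [19]. The closest lower bound that we know of is due to Arjevani and Shamir [2]. They observed that a residual polynomial cannot be dominated by that of gradient descent, at the same degree and on the whole spectrum, unless the two coincide. That comparison is decided by the order of the zero at $q=1$, and it does not bound exponents.

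Several of our ingredients are classical. Theorem 4.1 is a Poisson–Jensen formula, of the same kind as Bode's sensitivity integral [5]. The integral test of Theorem 6.1 is, for polynomials, due to Ivanov and Totik [9]. The restart schedule used there follows ideas in [8, 14, 17]. Our hard problem is modeled on the functions built from orthogonal linear pieces in oracle lower bounds such as [7]. To our knowledge the three results above are new. Rules that inspect the iterates, such as adaptive restarts [1, 16], are outside their scope.

All norms are Euclidean unless marked otherwise, and $\|x\|_M^2=x^TMx$. By scaling we take $L=1$, so every LASSO problem below has $\|A\|\le1$.

Section 2 defines the methods and the two measures of speed. Section 3 studies the recurrence behind the momentum iteration. Section 4 treats regimes [A] and [B] and constructs the hard problem. The trade-off theorems are proved in Section 5, and unknown conditioning is treated in Section 6. Section 7 gives two examples.

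## 2. Preliminaries

### 2.1. The momentum iteration

Let $f(x)=\frac12\|Ax-b\|^2$, and let $\mathrm{Shr}_\lambda$ denote soft thresholding at level $\lambda$. We set $x^{[-1]}=x^{[0]}$.

> **Algorithm 1: One pass with momentum $\tau_k\in[0,1]$**
>
> 1. $y^{[k]}=x^{[k]}+\tau_k(x^{[k]}-x^{[k-1]})$.
> 2. $x^{[k+1]}=\mathrm{Shr}_\lambda\big(y^{[k]}-\nabla f(y^{[k]})\big)$.

A *schedule* of length $N$ is a vector $(\tau_0,\dots,\tau_{N-1})\in[0,1]^N$. A *momentum method* assigns a schedule to each $N$, independently of the data. One infinite schedule is a special case. Setting $\tau_k=0$ is called a *restart*.

ISTA has $\tau_k=0$. FISTA has $\tau_k=(t_k-1)/t_{k+1}$ for $k\ge1$, where $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. For $\alpha\in[0,1]$, the hybrid F/ISTA$_\alpha$ takes $\lceil\alpha N\rceil$ passes of FISTA and completes the $N$ passes with ISTA.

For every solution $x^*$ and every $k\ge1$, the FISTA iterates satisfy
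$$F(x^{[k]})-F^*\le\frac{2\|x^{[0]}-x^*\|^2}{(k+1)^2},\qquad \|x^{[k]}-x^*\|\le\|x^{[0]}-x^*\|. \tag{2.1}$$
The first bound is [3, Theorem 4.4]. Its proof also shows that $\|t_kx^{[k]}-(t_k-1)x^{[k-1]}-x^*\|\le\|x^{[0]}-x^*\|$, which gives the second bound by induction.

### 2.2. Fixed-step methods

A *fixed-step algorithm* of length $N$ forms finitely many points
$$y_j=x^{[0]}-\sum_{i<j}c_{ji}v_i,\qquad\text{where}\quad v_i=\nabla f(y_i)\quad\text{or}\quad v_i=\frac{y_i-\mathrm{Shr}_{\gamma_i\lambda}(y_i)}{\gamma_i}.$$
The real numbers $c_{ji}$, the steps $\gamma_i>0$ and the type of each $v_i$ are fixed in advance. At most $N$ of the $v_i$ are gradients, and the last point is the output $x^{[N]}$. We require that the algorithm return $x^*$ when started at a unique solution $x^*$. A *fixed-step method* assigns such an algorithm to each $N$. Every momentum method is a fixed-step method.

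For $q\in(0,1]$ and $x^*>0$, consider the scalar LASSO problem
$$F(x)=\tfrac q2(x-x^*-\lambda/q)^2+\lambda|x|,$$
whose solution is $x^*$. Fix $x^{[0]}-x^*$ and take $x^*$ large. Then every shrinkage returns $v_i=\lambda$, and every gradient equals $q(y_i-x^*)-\lambda$. By induction and the requirement above,
$$x^{[N]}-x^*=p_N(q)\,(x^{[0]}-x^*), \tag{2.2}$$
where $p_N$ is a real polynomial of degree at most $N$ with $p_N(0)=1$. We call it the *residual polynomial*.

### 2.3. Local and global speed

For a fixed-step method, define
$$\varphi(q)=\liminf_{N\to\infty}\frac1N\log\frac1{|p_N(q)|},\qquad W_N=\sup\frac{F(x^{[N]})-F^*}{\|x^{[0]}-x^*\|^2},\qquad C=\liminf_{N\to\infty}N^2W_N.$$
The supremum runs over all LASSO problems, in any dimension, all solutions $x^*$, and all $x^{[0]}\ne x^*$. The scalar problems show that
$$\tfrac12\,q\,p_N(q)^2\le W_N\qquad(0\le q\le1). \tag{2.3}$$
Hence $\varphi\ge0$ when $W_N$ is bounded. Lemma 3.2 will show that $\varphi\ge0$ for every momentum method. In both cases $\Theta$ is well defined by (1.2).

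### 2.4. Entire functions

We use two standard facts [4, Chapters 6 and 11]. Let $T$ be an entire function of exponential type at most $\sigma$ that is bounded on $\mathbb R$.

*Poisson's inequality.* If $T\not\equiv0$ and $y=\operatorname{Im}z\ne0$, then
$$\log|T(z)|\le\sigma|y|+\frac{|y|}\pi\int_{\mathbb R}\frac{\log|T(t)|}{|t-z|^2}\,dt. \tag{2.4}$$
Equality holds if $T$ is a trigonometric polynomial of degree exactly $\sigma$ with only real zeros.

*Bernstein's inequality.* If $|T|\le1$ on $\mathbb R$, then $|T'(0)|\le\sigma$ and $|T''(0)|\le\sigma^2$.

The measure $\nu$ arises from the substitution $q=\sin^2t$. Since $\sum_{j\in\mathbb Z}(t+j\pi)^{-2}=\sin^{-2}t$, every nonnegative or $\nu$-integrable $\psi$ satisfies
$$\frac1\pi\int_{\mathbb R}\frac{\psi(\sin^2t)}{t^2}\,dt=2\int_0^1\psi\,d\nu. \tag{2.5}$$

## 3. The Iteration as a Polynomial Recurrence

### 3.1. A monotonic energy

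The next lemma is stated for $F=f+g$, where $f$ is a quadratic with Hessian $Q$ and $g$ is proper, closed and convex. The proximal map of $g$ then replaces $\mathrm{Shr}_\lambda$ in Algorithm 1. Energies of this kind are standard for inertial methods, and a related linear rate for FISTA appears in [12].

**Lemma 3.1.** *Suppose that $F$ has a minimizer, that $F(x^{[0]})<\infty$, and that $\mu I\preceq Q\preceq I$ with $0\le\mu<1$. Put $M=I-Q$, $\Delta_k=x^{[k]}-x^{[k-1]}$ and*
$$E_k=F(x^{[k]})-F^*+\tfrac12\|\Delta_k\|_M^2.$$
*Then $E_{k+1}\le(1-\mu)E_k$ for every $\tau_k\in[0,1]$. In particular, the objective never exceeds its value at the start or at any earlier restart.*

*Proof.* Let $w=y^{[k]}-x^{[k+1]}=\tau_k\Delta_k-\Delta_{k+1}$. The optimality condition for the proximal step gives $Mw\in\partial F(x^{[k+1]})$. So, for all $z$,
$$F(z)\ge F(x^{[k+1]})+w^TM(z-x^{[k+1]})+\tfrac12\|z-x^{[k+1]}\|_Q^2. \tag{3.1}$$
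Take $z=x^{[k]}$ and use the identity $-2w^TM\Delta_{k+1}=\|w\|_M^2+\|\Delta_{k+1}\|_M^2-\tau_k^2\|\Delta_k\|_M^2$. This gives
$$E_k\ge E_{k+1}+\tfrac12\|w\|_M^2+\tfrac12\|\Delta_{k+1}\|_Q^2,$$
which settles the case $\mu=0$.

If $\mu>0$, then $Q\succeq\omega M$ with $\omega=\mu/(1-\mu)$. Take $z=x^*$ in (3.1) and write $e=x^{[k+1]}-x^*$. Then
$$F(x^{[k+1]})-F^*\le\|w\|_M\|e\|_M-\tfrac\omega2\|e\|_M^2\le\frac{\|w\|_M^2}{2\omega}.$$
Thus $E_k\ge(1+\omega)E_{k+1}$. ∎

### 3.2. Properties of the residual polynomial

For Algorithm 1 we have $p_{-1}=p_0=1$ and
$$p_{k+1}(q)=(1-q)\big((1+\tau_k)p_k(q)-\tau_kp_{k-1}(q)\big). \tag{3.2}$$
For $0\le a\le k\le N$, let $p_{a,k}$ be the residual polynomial of the passes $a+1,\dots,k$, begun with a restart. Define
$$G(k,i)=\sum_{l=i}^k\tau_i\tau_{i+1}\cdots\tau_{l-1},\qquad h(a,k)=\sum_{i=a+1}^kG(k,i),$$
where an empty product is $1$. Since $\tau_l\in[0,1]$,
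$$0\le G(k,i)\le N,\qquad h(a,k)\le\tfrac12(k-a)(k-a+1),\qquad 0\le h(a,k)-h(a,k-1)\le N. \tag{3.3}$$
For a sequence $z$, put
$$(\mathcal Dz)^{[i]}=z^{[i]}-z^{[i-1]}-\tau_{i-1}(z^{[i-1]}-z^{[i-2]}).$$
Solving this first-order recurrence for the differences and summing gives
$$z^{[k]}-z^{[a]}=\sum_{i=a+1}^kG(k,i)(\mathcal Dz)^{[i]}+\tau_aG(k,a+1)(z^{[a]}-z^{[a-1]}). \tag{3.4}$$

These quantities describe the regimes of [18]. While the support $S$ and the signs are fixed, the iteration is affine. If the affine map has a fixed point, then passes $a+1,\dots,k$, begun with a restart, multiply the error by $p_{a,k}(A_S^TA_S)$. If it has none, ISTA moves by a constant step in $\ker A_S$. By (3.4), Algorithm 1 then moves by $h(a,k)$ such steps.

**Lemma 3.2.** *For every schedule, the following hold.*

(a) *$p_{a,k}$ has degree exactly $k-a$, and all its zeros lie in $(0,1]$.*

(b) *$|p_{a,k}(q)|\le(1-q)^{(k-a)/2}$ for $q\in[0,1]$.*

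(c) *$p_{a,k}'(0)=-h(a,k)$.*

(d) *If $q<0$ and $0=a_1\le\dots\le a_{K+1}\le N$, then $p_N(q)\ge\prod_{j=1}^Kp_{a_j,a_{j+1}}(q)$.*

*Proof.* In (a)–(c) we may take $a=0$.

(a) The degree is clear from (3.2). We have $p_k(1-c^2)=c^kr_k(c)$, where $r_0=1$, $r_1=c$ and
$$c\,r_k=\frac1{1+\tau_k}\,r_{k+1}+\frac{\tau_k}{1+\tau_k}\,r_{k-1}\qquad(k\ge1).$$
The zeros of $r_k$ are therefore eigenvalues of a nonnegative tridiagonal matrix with row sums at most $1$. Such a matrix has the same characteristic polynomial as a real symmetric matrix, so its eigenvalues lie in $[-1,1]$. The zeros of $p_k$ thus lie in $[0,1]$, and $p_k(0)=1$.

(b) Apply Lemma 3.1 to $F(x)=qx^2/2$ with $\mu=q\in(0,1)$. The endpoints follow by continuity.

(c) Differentiating (3.2) shows that $z^{[k]}=-p_k'(0)$ satisfies $\mathcal Dz=1$. Now use (3.4).

(d) The ratios $\rho_k=p_k(q)/p_{k-1}(q)$ satisfy
$$\rho_0=1,\qquad \rho_{k+1}=(1-q)\big(1+\tau_k(1-1/\rho_k)\big).$$
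Hence $\rho_k\ge1$, and $\rho_{k+1}$ is nondecreasing in both $\rho_k$ and $\tau_k$. Inserting restarts at the times $a_j$ can only lower the ratios. Those after time $a_{K+1}$ remain at least $1$. ∎

## 4. Regimes

### 4.1. In regime [A]: a conservation law

**Theorem 4.1.** *Every fixed-step algorithm of length $N$ satisfies*
$$\int_0^1\log\frac1{|p_N(q)|}\,d\nu(q)\le N.$$
*Equality holds for every momentum schedule.*

*Proof.* For a polynomial $p$ of degree at most $\ell$ with $p(0)=1$, apply (2.4) to $T(z)=p(\sin^2z)$ at $z=iy$, $y>0$. This gives
$$\Gamma_p(y):=\frac{\log|p(-\sinh^2y)|}{y}\le2\ell-\frac1\pi\int_{\mathbb R}\frac{\log(1/|p(\sin^2t)|)}{t^2+y^2}\,dt. \tag{4.1}$$
By Lemma 3.2(a), equality holds when $p=p_{a,k}$ and $\ell=k-a$.

Since $p(0)=1$, we have $\Gamma_p(y)\to0$ as $y\to0$, and $t^{-2}\log|p(\sin^2t)|$ is integrable on $\mathbb R$. Let $y\to0$ and use dominated convergence and (2.5). ∎

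A change of momentum thus moves error reduction from some eigenvalues to others and leaves the weighted total unchanged. Taking ISTA gives $\int\varphi_I\,d\nu=1$.

### 4.2. In regime [B]: a speed limit

As $N\to\infty$, part of the total in Theorem 4.1 may concentrate at $q=0$, where it no longer contributes to $\Theta$. The next lemma shows that fast motion in constant step regimes requires such a loss. Define
$$D_N(K)=\max_{0=a_1\le\dots\le a_{K+1}\le N}\ \sum_{j=1}^K\sqrt{2h(a_j,a_{j+1})}.$$

**Lemma 4.2.** *For every momentum method and every fixed $K$,*
$$\limsup_{N\to\infty}\frac{D_N(K)}N\le2(1-\Theta).$$
*In particular, $\Theta\le1$.*

*Proof.* First let $p=p_{a,k}$. Equality holds in (4.1), and the integrand is nonnegative by Lemma 3.2(b). So $\Gamma_p$ is nondecreasing, with $0\le\Gamma_p\le2N$. The zeros of $p$ are positive, so $|p(q)|\le p(-|q|)$ for complex $q$. Since $|\sin z|\le\sinh|z|$, we obtain
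$$|p(\sin^2z)|\le p(-\sinh^2|z|)\le e^{|z|\Gamma_p(y)}\qquad(|z|\le y). \tag{4.2}$$

Fix $y>0$. For each $N$ take a maximizing partition, and write $p^{(j)}=p_{a_j,a_{j+1}}$. Pass to a subsequence along which $D_N(K)/N$ tends to its upper limit and each $\Gamma_{p^{(j)}}(y)/N$ tends to a limit $\sigma_j$.

By (4.2) and Montel's theorem, we may also assume that the functions $p^{(j)}(\sin^2(z/N))$ converge locally uniformly on $\mathbb C$. The $j$-th limit has exponential type at most $\sigma_j$, and it is bounded by $1$ on $\mathbb R$. By Lemma 3.2(c), its second derivative at $0$ is $-\lim2h(a_j,a_{j+1})/N^2$. Bernstein's inequality gives
$$\lim\frac{\sqrt{2h(a_j,a_{j+1})}}N\le\sigma_j.$$

Lemma 3.2(d) gives $\sum_j\Gamma_{p^{(j)}}(y)\le\Gamma_{p_N}(y)$. Hence, by (4.1) and Fatou's lemma,
$$\limsup\frac{D_N(K)}N\le\sum_j\sigma_j\le2-\frac1\pi\int_{\mathbb R}\frac{\varphi(\sin^2t)}{t^2+y^2}\,dt.$$
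Let $y\to0$ and use monotone convergence and (2.5). ∎

### 4.3. A chain of constant step regimes

Fix an integer $K\ge1$ and a number $\sigma>0$. In this subsection $N$ is large, and the constants in $O(\cdot)$ depend only on $K$ and $\sigma$. Put
$$H=\frac12\Big(\frac{\sigma N}K\Big)^2,\qquad g_j=\big(j(j+1)H\big)^{-1/2}\quad(1\le j\le K).$$
Then $g_j$ is of exact order $1/N$, and $g_j^2H=\frac1j-\frac1{j+1}$.

Our model is the function $\max\{0,\max_j(1/j-g_ju_j)\}$. Its piece $j+1$ exerts no force until piece $j$ has been lowered to the level $1/(j+1)$, which takes $H$ constant steps. We imitate the maximum with a level variable $\xi$ and slack variables $s_j$.

The unknown is $x=(u,\sqrt N\xi,\sqrt Ns)\in\mathbb R^{2K+1}$, subject to $\xi\ge0$ and $s\ge0$. The objective is
$$\Phi(x)=\xi+\frac\kappa2\sum_{j=1}^Kr_j^2,\qquad r_j=\frac1j-g_ju_j-\xi+s_j,\qquad\kappa=\frac N{2(K+2)}. \tag{4.3}$$
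The Jacobian $J$ of $r$ with respect to $x$ satisfies $JJ^T=\operatorname{diag}(g_j^2)+(\mathbf 1\mathbf 1^T+I)/N$. So the Hessian of $\Phi$ has norm at most $1/2$ for large $N$.

We start at $u=0$, $\xi=1$, $s_j=1-1/j$, where $\Phi=1$. The minimum value is $0$. It is attained at the point $x^*$ with $u_j=1/(jg_j)$, $\xi=0$ and $s=0$, and
$$\|x^{[0]}-x^*\|^2=H\sum_{j=1}^K\frac{j+1}j+O(N)\le H(K+1+\log K)+O(N). \tag{4.4}$$
We run Algorithm 1 on (4.3), with the projection onto the constraints in place of the shrinkage.

**Lemma 4.3.** *If a schedule of length $N$ gives $\Phi(x^{[N]})\le1/(K+1)$, then $D_N(K)\ge\sigma N-O(N^{3/4})$.*

*Proof.* We argue in three steps.

(a) *A priori bounds.* Lemma 3.1 gives $\Phi(x^{[k]})+\frac14\|\Delta_k\|^2\le1$. Therefore, at every iterate,
$$0\le\xi\le1,\qquad r_j=O(N^{-1/2}),\qquad\|\Delta_k\|\le2,\qquad|u_j|\le2N. \tag{4.5}$$
The definition of $r_j$ then gives $s_j=O(1)$.

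(b) *The distance traveled by one piece.* Let $\rho_j^{[i]}=\kappa\,r_j(y^{[i-1]})$. The iteration reads
$$\mathcal Du_j=g_j\rho_j,\qquad N\mathcal Ds_j=-\rho_j+\chi_j,\qquad N\mathcal D\xi=-1+\sum_{j=1}^K\rho_j+\chi_0.$$
The terms $\chi_0,\dots,\chi_K\ge0$ come from the projection. For $j\ge1$, $\chi_j^{[i]}>0$ implies $s_j^{[i]}=0$.

To eliminate the $\rho_j$, define
$$U_j=\frac{u_j}{g_j}+N(s_j-s_j^{[0]}),\qquad Z=N\Big(\xi+\sum_{j=1}^Ks_j\Big).$$
Then
$$\mathcal DU_j=\chi_j,\qquad 1+\mathcal DZ=\sum_{j=0}^K\chi_j.$$
By (3.4), $U_j\ge0$. By (4.5), $Z^{[k]}-Z^{[k-1]}=O(N^{1/2})$.

Suppose that $\chi_j^{[i]}=0$ for all $1\le i\le a$. Then $U_j$ vanishes up to time $a$. Applying (3.4) to $U_j$ and to $Z$, we get for $k\ge a$
$$U_j^{[k]}=\sum_{i=a+1}^kG(k,i)\chi_j^{[i]}\le\sum_{i=a+1}^kG(k,i)\big(1+(\mathcal DZ)^{[i]}\big)=h(a,k)+O(N^{3/2}). \tag{4.6}$$

(c) *The pieces are crossed in order.* The definitions of $r_j$ and $U_j$, together with step (a), give at every iterate
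$$\xi=\frac1j-g_j^2U_j+s_j+O(N^{-1/2}). \tag{4.7}$$
For $1\le j\le K+1$, let $k_j$ be the first $k$ with $\xi^{[k]}\le1/j+N^{-1/4}$. Since $\xi^{[N]}\le\Phi(x^{[N]})\le1/(K+1)$, we have $0=k_1\le\dots\le k_{K+1}\le N$. Put $a_j=\max(k_j-1,0)$.

Let $1\le j\le K$. If $\chi_j^{[i]}>0$, then $s_j^{[i]}=0$. In that case (4.7) and $U_j\ge0$ give $\xi^{[i]}\le1/j+O(N^{-1/2})$, so $i\ge k_j$. Thus (4.6) applies with $a=a_j$.

At time $k_{j+1}$, (4.7) and $s_j\ge0$ give
$$g_j^2U_j\ge\frac1j-\frac1{j+1}-O(N^{-1/4}),\qquad\text{so}\qquad U_j\ge H-O(N^{7/4}).$$
By (4.6) and the last bound in (3.3), $h(a_j,a_{j+1})\ge H-O(N^{7/4})$. Summing over $j$ gives
$$D_N(K)\ge K\sqrt{2H}-O(N^{3/4})=\sigma N-O(N^{3/4}).\qquad∎$$

It remains to turn (4.3) into a LASSO problem.

**Lemma 4.4.** *Fix $K$, $\sigma$ and a large $N$. There are LASSO problems $F_\epsilon$, with unique solutions and given starting points, for which the following hold as $\epsilon\to0$.*

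(a) *The distance from the starting point to the solution tends to $\|x^{[0]}-x^*\|$.*

(b) *The objective error after $N$ passes tends to $\Phi(x^{[N]})$, uniformly over all schedules.*

*Proof.* Translate each coordinate $u_j$ by $3N$. By (4.5), requiring the translated coordinates to be nonnegative changes no iterate. The problem now has the form
$$\min_{x\ge0}\ \Phi(x)=\tfrac12\|Bx-d\|^2+c^Tx,\qquad\|B\|^2\le\tfrac12.$$
In the original variables, its minimizers are given by $\xi=0$, $s\ge0$ and $g_ju_j=1/j+s_j$. So the translate of $x^*$ is the minimizer of least norm.

Let $\Phi_\epsilon=\Phi+\frac{\epsilon^2}2\|x\|^2$ with $0<\epsilon^2\le\frac12$. As $\epsilon\to0$, its minimizer $x_\epsilon^*$ over $x\ge0$ tends to the least-norm minimizer of $\Phi$, and its minimum value tends to $0$. Its iterates are continuous in $\epsilon$ and the schedule. By compactness of $[0,1]^N$, they tend to those of $\Phi$ uniformly over schedules.

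Now define
$$F_\epsilon(x)=\tfrac12\|Bx-d\|^2+\tfrac12\big\|\epsilon x+(c-\lambda\mathbf 1)/\epsilon\big\|^2+\lambda\|x\|_1.$$
This is a LASSO problem whose matrix has full column rank and norm at most $1$. Up to a constant it equals $\Phi_\epsilon(x)+\lambda(\|x\|_1-\mathbf 1^Tx)$, and the last term vanishes for $x\ge0$.

Choose $2\lambda$ larger than the absolute value of every entry of $\nabla\Phi_\epsilon(x_\epsilon^*)$ and of every vector $w=y^{[k]}-\nabla\Phi_\epsilon(y^{[k]})$, for all $k<N$ and all schedules. Then $x_\epsilon^*$ satisfies the optimality conditions for $F_\epsilon$. Moreover, $\mathrm{Shr}_\lambda(w+\lambda\mathbf 1)=\max(w,0)$. Hence Algorithm 1 on $F_\epsilon$ reproduces the projected iterates for $\Phi_\epsilon$. ∎

## 5. Acceleration

### 5.1. Momentum methods

We can now prove the main result. We use the convention $1/\infty=0$.

**Theorem 5.1.**

(a) *Every momentum method satisfies $\varphi\ge\varphi_I/2$ and*
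$$\Theta+\frac1{\sqrt{2C}}\le1.$$

(b) *For every $\alpha\in[0,1]$, F/ISTA$_\alpha$ attains equality. It has $N^2W_N\to2/\alpha^2$, and $\varphi=(1-\alpha/2)\varphi_I$ almost everywhere.*

*Proof.* (a) The bound on $\varphi$ is Lemma 3.2(b). Fix $K$ and $\sigma>2(1-\Theta)$. By Lemmas 4.2 and 4.3, the method gives $\Phi(x^{[N]})>1/(K+1)$ for all large $N$. Lemma 4.4 and (4.4) then give
$$W_N\ge\frac1{(K+1)\big(H(K+1+\log K)+O(N)\big)}. \tag{5.1}$$
Substituting the value of $H$, we find
$$C\ge\frac2{\sigma^2}\cdot\frac{K^2}{(K+1)(K+1+\log K)}.$$
Let $K\to\infty$, and then let $\sigma$ decrease to $2(1-\Theta)$.

(b) Let $k=\lceil\alpha N\rceil$. The ISTA passes do not increase $F$, so (2.1) gives $\limsup N^2W_N\le2/\alpha^2$. By Lemma 3.2(b),
$$|p_N(q)|\le(1-q)^{k/2}(1-q)^{N-k}.$$
Thus $\varphi\ge(1-\alpha/2)\varphi_I$ and $\Theta\ge1-\alpha/2$. Together with (a), these bounds force $C=2/\alpha^2$ and $\Theta=1-\alpha/2$. The nonnegative function $\varphi-(1-\alpha/2)\varphi_I$ then has integral zero. ∎

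**Corollary 5.2.**

(a) *Let $\theta\in[\frac12,1)$. Among momentum methods with $\varphi\ge\theta\varphi_I$, the smallest value of $C$ is $1/(2(1-\theta)^2)$. It is attained by F/ISTA$_{2(1-\theta)}$.*

(b) *Every momentum method has $C\ge2$. If $C=2$, then $\varphi=\varphi_I/2$ almost everywhere.*

(c) *For every $\eta>0$ and all large $N$, there is one LASSO problem, with one starting point, on which every schedule in $[0,1]^N$ has*
$$F(x^{[N]})-F^*\ge(2-\eta)\frac{\|x^{[0]}-x^*\|^2}{N^2}>0.$$

*Proof.* Parts (a) and (b) follow from Theorem 5.1 and $\int\varphi_I\,d\nu=1$.

For (c), the middle bound in (3.3) gives $D_N(K)\le N+K/2$ for every schedule. Take $\sigma>1$ close to $1$ and $K$ large. For large $N$, Lemma 4.3 gives $\Phi(x^{[N]})>1/(K+1)$ for all schedules at once. Now use Lemma 4.4 and (4.4) as in (5.1). ∎

Part (b) says that the slowdown found in [18] cannot be removed by retuning the momentum while keeping FISTA's worst-case constant. Part (c) applies even when the $\tau_k\in[0,1]$ are chosen adaptively.

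The exponent of the hybrid is also achieved from distant starting points.

**Proposition 5.3.** *Suppose that (1.1) has a unique solution $x^*$, with support $S$, and that $|(A^T(b-Ax^*))_i|<\lambda$ for $i\notin S$. Suppose that $\mu=\lambda_{\min}(A_S^TA_S)\in(0,1)$. For every $\alpha\in(0,1]$ and every starting point, F/ISTA$_\alpha$ satisfies*
$$\|x^{[N]}-x^*\|=O\big((1-\mu)^{(1-\alpha/2)N}\big).$$

*Proof.* By (2.1) and uniqueness, the FISTA iterates converge to $x^*$, so $E_k\to0$ along FISTA. Choose $k_0$, independent of $N$, with $E_{k_0}$ small. For large $N$ the hybrid agrees with FISTA up to time $k_0$. By Lemma 3.1, all its later iterates stay close to $x^*$.

The strict inequalities then force the iterates to vanish outside $S$ from time $k_0+2$ on. After that, the method is Algorithm 1 for the problem restricted to $S$. For $k=\lceil\alpha N\rceil$, Lemma 3.1 gives
$$\|x^{[k]}-x^*\|^2\le2E_k/\mu=O((1-\mu)^k).$$
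Each of the remaining $N-k$ passes contracts the distance to $x^*$ by the factor $1-\mu$. ∎

### 5.2. General fixed-step methods

Long steps, long memory and extra shrinkages can change the law only through its constant.

**Theorem 5.4.** *Every fixed-step method with $\sup_NW_N<\infty$ satisfies*
$$\Theta+\frac1{\sqrt{8C}}\le1.$$
*In particular, if $\varphi\ge\varphi_I$ almost everywhere, then $\varphi=\varphi_I$ almost everywhere and $N^2W_N\to\infty$.*

*Proof.* Let $V_N=\max_{[0,1]}q\,p_N(q)^2$. By (2.3), $V_N\le2W_N$. The function
$$T_N(z)=V_N^{-1/2}\,\sin z\;p_N(\sin^2z)$$
has exponential type at most $2N+1$ and is bounded by $1$ on $\mathbb R$. Also $T_N'(0)=V_N^{-1/2}$, so Bernstein's inequality gives $V_N\ge(2N+1)^{-2}$. The nonnegative functions $\ell_N=\log(1/|T_N|)$ therefore satisfy
$$\liminf\frac{\ell_N(t)}N\ge\varphi(\sin^2t)\quad\text{for almost every real }t.$$

Take any real $\sigma>2(1-\Theta)$. By (2.5), monotone convergence and Fatou's lemma, there is a $\delta>0$ such that, for all large $N$,
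$$2N+1-\frac1\pi\int_{\mathbb R}\frac{\ell_N(t)}{(|t|+\delta)^2}\,dt\le\sigma N.$$
Poisson's inequality then gives
$$|T_N(z)|\le e^{\sigma N|\operatorname{Im}z|}\qquad(|z|\le\delta). \tag{5.2}$$

If $\Theta>1$, we may take $\sigma<0$. Averaging the subharmonic function $\log|T_N(z)/z|$ over the circle $|z|=\delta$ then gives
$$\log T_N'(0)\le\frac{2\sigma\delta N}\pi-\log\delta\longrightarrow-\infty.$$
This contradicts the boundedness of $V_N$. Hence $\Theta\le1$ and $\sigma>0$.

By (5.2) and Montel's theorem, every subsequence of $T_N(z/N)$ has a further subsequence that converges locally uniformly to an entire function bounded by $e^{\sigma|\operatorname{Im}z|}$. Bernstein's inequality gives $\limsup V_N^{-1/2}/N\le\sigma$. Therefore $C\ge1/(2\sigma^2)$. Let $\sigma$ decrease to $2(1-\Theta)$. ∎

## 6. Unknown Conditioning: Linear Convergence

Tuned momentum gives an exponent of order $\sqrt q$, but $\int\sqrt q\,d\nu=\infty$. So no method covered by Section 5 has an exponent of this order for all $q$. We now determine how close one can come.

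### 6.1. Which rates are possible

Let $X^*$ be the solution set. Call $\mu\in(0,1]$ a *growth constant* if
$$F(x)-F^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{whenever }F(x)\le F(x^{[0]}).$$
Every LASSO problem has one, with no assumption of uniqueness or strict complementarity [6].

**Theorem 6.1.** *Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing.*

(a) *Suppose that $\int_0^1\psi(q)q^{-3/2}\,dq=\infty$. Then no momentum method, and no fixed-step method with bounded $W_N$, has $\varphi\ge c\psi$ for a constant $c>0$.*

(b) *Suppose that the integral is finite. Then there are one infinite schedule and a constant $c>0$ such that, for every LASSO problem, every growth constant $\mu$ and every $k\ge1$,*
$$F(x^{[k]})-F^*\le\min\Big\{\frac{128\,\|x^{[0]}-x^*\|^2}{k^2},\ \ 4e^{-ck\psi(\mu)}\big(F(x^{[0]})-F^*\big)\Big\}.$$

*Proof.* Part (a) follows from $\Theta\le1$.

For (b), monotonicity gives $\sum_{j\ge0}2^j\psi(4^{-j})<\infty$. Choose $c_0>0$ with $c_0\sum_j2^{j+3}\psi(4^{-j})\le\frac12$.

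Divide time into epochs of lengths $\ell=1,2,4,\dots$. In an epoch of length $\ell$, for each $j\ge0$, make $\lfloor c_0\ell\,\psi(4^{-j})\rfloor$ runs of FISTA of length $2^{j+3}$. Use the remaining passes, of which there are at least $\ell/2$, for one more run of FISTA. Every run begins with a restart.

By Lemma 3.1 and (2.1), neither the objective nor the distance to $x^*$ ever exceeds its value at an earlier restart. At time $k$, an epoch of length $\ell>k/4$ has been completed. Its last run gives the first bound.

For the second bound, choose $j$ with $4^{-j-1}<\mu\le4^{-j}$. By (2.1) and the growth condition, each run of length $2^{j+3}$ multiplies the objective error by at most $4/(\mu\,4^{j+3})\le1/4$. That epoch contains at least $c_0k\psi(\mu)/4-1$ such runs. ∎

For example, the order $\sqrt q/\log^{1+\eta}(1/q)$ as $q\to0$ is possible for every $\eta>0$, and impossible for $\eta=0$.

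### 6.2. The exact cost

Write $q=\tanh^2v$, so that $\varphi_I(q)/2=\log\cosh v$. For a constant momentum $\tau=e^{-2a}$, the characteristic roots of (3.2) are
$$\frac{e^{-a}}{\cosh v}\,z,\qquad\text{where}\quad z+\frac1z=\frac{2\cosh a}{\cosh v}.$$
Their largest modulus is $e^{-(a-w)}/\cosh v$. Here $w=0$ if $a\le v$, and otherwise $w>0$ is given by $\cosh a=\cosh v\cosh w$.

Since $a\le v+w$, the best choice is $a=v$. It gives the familiar exponent
$$\varphi_{\rm opt}(q)=v+\log\cosh v=-\log(1-\sqrt q).$$
Comparison of power series shows that $\cosh v\cosh w\ge\cosh\sqrt{v^2+w^2}$. Hence the local exponent of constant momentum is at least
$$\log\cosh v+\zeta(a,v),\qquad\zeta(a,v)=a-\sqrt{\max(a^2-v^2,0)}. \tag{6.1}$$

**Theorem 6.2.** *Fix $C_0\in(2,\infty]$ and put $\alpha=\sqrt{2/C_0}$. Let*
$$\varrho(\varepsilon)=\inf\ \sup_{\varepsilon\le q<1}\frac{\varphi_{\rm opt}(q)}{\varphi(q)},$$
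*where the infimum runs over all momentum methods with $C\le C_0$. Then, as $\varepsilon\to0$,*
$$\varrho(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\pi(1-\alpha)}.$$

*Proof.* *Lower bound.* By Theorem 5.1, the function $\varphi-\varphi_I/2$ is nonnegative, and its $\nu$-integral is at most $(1-\alpha)/2$. Suppose that $\varphi\ge\varphi_{\rm opt}/\varrho$ on $[\varepsilon,1)$. Since $\varphi_{\rm opt}(q)\ge\sqrt q$, for any $\delta\in(\varepsilon,1)$ we have
$$\frac{\log(\delta/\varepsilon)}{2\pi\varrho}\le\int_\varepsilon^\delta\varphi\,d\nu\le\frac{1-\alpha}2+\frac12\int_0^\delta\varphi_I\,d\nu.$$
Let $\varepsilon\to0$ and then $\delta\to0$.

*Upper bound.* Fix a small $\eta>0$. Let $a_1,\dots,a_J$ be a geometric progression from $\eta\sqrt\varepsilon$ to $1/\eta$. Run FISTA for $\lceil\alpha N\rceil$ passes, and split the remaining passes into $J$ blocks whose lengths differ by at most one. Begin block $i$ with a restart, and then use the momentum $e^{-2a_i}$.

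By (2.1) and Lemma 3.1, this method has $C\le C_0$. Its residual polynomial is the product of those of the parts. So Lemma 3.2(b) and (6.1) give
$$\varphi(q)\ge\log\cosh v+\frac{1-\alpha}J\sum_{i=1}^J\zeta(a_i,v).$$

We have $\zeta(a,v)\le\min(a,v^2/a)$ and
$$\int_0^\infty\zeta(a,v)\,\frac{da}a=v+v\int_1^\infty\Big(1-\sqrt{1-x^{-2}}\Big)dx=\frac{\pi v}2.$$
If $\sqrt\varepsilon\le v\le1$, the interval $[\eta\sqrt\varepsilon,1/\eta]$ contains $[\eta v,v/\eta]$. It therefore carries at least $(\pi/2-2\eta)v$ of this integral. Its length in the measure $da/a$ is
$$\Lambda=\tfrac12\log(1/\varepsilon)+2\log(1/\eta).$$
The Riemann sums converge uniformly for $v\in[\sqrt\varepsilon,1]$. For large $J$ and small $\varepsilon$, we obtain on this range
$$\varphi(q)\ge\log\cosh v+\frac{(1-\alpha)(\pi/2-3\eta)}\Lambda\,v\ge\frac{(1-\alpha)(\pi/2-3\eta)}\Lambda\,\varphi_{\rm opt}(q).$$
For $v\ge1$ we have $\varphi\ge\log\cosh v\ge\varphi_{\rm opt}/4$. Since $q\ge\varepsilon$ implies $v\ge\sqrt\varepsilon$, the two ranges cover $[\varepsilon,1)$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

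## 7. Examples

**Example 1.** Suppose that we wish to keep a fraction $\theta$ of ISTA's local exponent at every eigenvalue. Corollary 5.2 and Theorem 5.4 give the following values.

| $\theta$ | Share of FISTA passes in the optimal hybrid | Least $C$ for momentum methods | Lower bound on $C$ from Theorem 5.4 |
|---|---|---|---|
| $1/2$ | $1$ | $2$ | $1/2$ |
| $3/4$ | $1/2$ | $8$ | $2$ |
| $9/10$ | $1/5$ | $50$ | $25/2$ |
| $1$ | $0$ | $\infty$ | $\infty$ |

The last row cannot be strengthened to a prescribed rate of divergence. Let $\omega_N\to\infty$ arbitrarily slowly. Running FISTA for $\lceil N/\sqrt{\omega_N}\rceil$ passes and ISTA afterwards gives $\varphi\ge\varphi_I$ and $W_N\le2\omega_N/N^2$.

**Example 2.** When $C>2$, the designer has some freedom over where the loss falls. Run FISTA for half of the passes, and then alternate $\tau=0$ and $\tau=1$. Each later pair of passes has residual polynomial $(1-q)(1-2q)$. Hence $C\le8$ and
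$$\varphi(q)\ge\tfrac12\varphi_I(q)-\tfrac14\log|1-2q|.$$
Since $1-2q\le(1-q)^2$, this method is locally at least as fast as ISTA for all $q\le\frac12$.

By Theorem 4.1, the right side has $\nu$-integral $3/4$, the most that Theorem 5.1 allows. So the displayed bound is an equality almost everywhere. In particular, the method is slower than ISTA for almost every $q$ near $1$.

## 8. Conclusion

For the shrinkage iteration with step $1/L$ and predetermined momentum in $[0,1]$, local linear convergence and worst-case acceleration draw on one budget. ISTA spends all of it on local convergence, and FISTA spends exactly half of it on acceleration. Switching from FISTA to ISTA divides the budget with no waste. The same law gives the exact asymptotic cost of not knowing the conditioning.

For general fixed-step methods we have determined the trade-off only up to a constant. Under the requirement $\varphi\ge\theta\varphi_I$ with $\frac12\le\theta<1$, and with bounded worst-case error, the infimum of $(1-\theta)^2C$ lies between $1/8$ and $1/2$. Its exact value remains open.
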